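\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}{Condition}
\newenvironment{proof}{\noindent{\bf Proof\ }}{\hfill$\Box$\par\medskip}
\newcommand{\ep}{{\mathbb E}}
\newcommand{\pr}{{\mathbb P}}
\newcommand{\ind}{{\mathbf 1}}
\newcommand{\iso}{{\mathcal I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A conditional Entropy Power Inequality for $k$-wise independent variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $n$ real random variables with a joint density and finite
entropies are $k$-wise independent. We show that the entropy power of their
sum is at least an absolute constant times the sum of any $k$ of their
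conditional entropy powers, each variable being conditioned on all the others.
The infimum of the ratio of the entropy power of the sum to the average
conditional entropy power has order $k$ for all $k \leq n$, and is asymptotic
to $ek/\pi$ when $k \to \infty$ and $k/n \to 0$.
\end{abstract}

Write $H$ for entropy in natural units and $N = e^{2H}$ for entropy power.
The inequality of Shannon \cite{shannon} and Stam \cite{stam} reads as follows.

\begin{theorem} \label{thm:epi}
If $X_1, \ldots, X_n$ are independent real random variables with densities,
and the entropies below exist, then
$$ N(X_1 + \cdots + X_n) \geq N(X_1) + \cdots + N(X_n).$$
\end{theorem}

Takano \cite{takano} gave a condition under which this remains true for a
dependent pair (see also Rioul \cite{rioul}). Johnson \cite{johnson} proposed
putting conditional entropies on the right. He proved that
$N(X+Y) \geq N(X|Y) + N(Y|X)$ under the following hypothesis, in which
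$X_t, Y_t$ are obtained by adding independent normal noise to $X,Y$, and
$\rho$ denotes the score function.

\begin{condition} \label{cond:johnson}
The scores $\rho_{X_t}(X_t)$ and $\rho_{Y_t}(Y_t)$ have non-negative
covariance at every time $t$.
\end{condition}

Write $W = X_1 + \cdots + X_n$, and $X_{-j}$ for the vector $X$ with its $j$th
coordinate deleted. Madiman, Melbourne and Roberto \cite{mmr} obtain the
$n$-variable form of Johnson's inequality,
\begin{equation} \label{eq:full}
N(W) \geq \sum_{j=1}^n N(X_j | X_{-j}),
\end{equation}
for log-supermodular densities with finite variances and entropies. That is an
assumption on the whole joint law, whereas Condition \ref{cond:johnson} can be
tested two variables at a time. We ask how much of (\ref{eq:full}) can be
guaranteed by looking at only $k$ variables at a time. The basic case is the
following one, in which (for $k \geq 2$) every pair satisfies Condition
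\ref{cond:johnson} with equality.

\begin{condition}[$k$-wise independence] \label{cond:kwise}
Any $k$ of the variables $X_1, \ldots, X_n$ are independent, where
$1 \leq k \leq n$.
\end{condition}

Whenever entropies appear, we assume that $X$ has a joint density and that
$H(W)$ and all the $H(X_j|X_{-j})$ exist and are finite. We make no assumption
on moments or on the shape of the marginals. Let $\Gamma(n,k)$ be the largest
constant such that Condition \ref{cond:kwise} implies
$$ N(W) \geq \Gamma(n,k) \cdot \frac{1}{n} \sum_{j=1}^n N(X_j|X_{-j}). $$
It is non-decreasing in $k$, and $\Gamma(n,n) = n$ by Theorem \ref{thm:epi} and
the normal case. Also $\Gamma(n,k) \geq 1$, because
$H(W) \geq H(W|X_{-j}) = H(X_j|X_{-j})$. We know of no better lower bound in
the literature for $k<n$. We shall prove (Theorems \ref{thm:main} and
\ref{thm:sharp}) that $\Gamma(n,k)/k$ always lies between two positive
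absolute constants, and that
$$ \frac{\Gamma(n,k)}{k} \to \frac{e}{\pi} \qquad \mbox{as $k \to \infty$ and
$k/n \to 0$.} $$

The constant arises as follows. Let $\phi, \Phi$ be the standard normal density
and distribution function, and let $\iso = \phi \circ \Phi^{-1}$, with
$\iso(0) = \iso(1) = 0$. Under Condition \ref{cond:kwise} the law of $W$ may
collapse onto narrow clusters, but a cluster at quantile $u$ has mass at most
about $\pi \sqrt{2/k} \, \iso(u)$. For most $j$, the vector $X_{-j}$ nearly
determines the cluster. So the mutual information $H(W) - H(X_j|X_{-j})$
between $W$ and $X_{-j}$ is at least about the entropy of the cluster label.
Since
\begin{equation} \label{eq:logiso}
\int_0^1 \log \iso(u) \, du = -\frac12 \log (2 \pi e),
\end{equation}
that entropy is at least about $\frac12 \log (ek/\pi)$.

The distribution function $F$ of a $k$-wise independent sum has been studied in
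the theory of pseudorandomness. Bounds on its uniform distance from the
independent case appear in \cite{bgp,dgjsv,dkn} for weighted sums of bits, and
in \cite{gowz} for marginals satisfying a hypercontractivity assumption. For
entropy we need a local bound, valid for all continuous marginals and with the
right dependence on the quantile. This is Proposition \ref{prop:local}, which
we prove first.

Until the end of its proof, $X$ satisfies Condition \ref{cond:kwise} and has
marginals without atoms, but need not have a joint density. We fix
$\eps \in (0,1/4]$, take $k$ large in terms of $\eps$, and put
$m = \lfloor k/2 \rfloor$. Constants in $O(\cdot)$ depend only on $\eps$.
Throughout the paper $C$ denotes an absolute constant, which may change from
line to line.

Let $X', X''$ be independent vectors, each having independent coordinates and
the same marginals as $X$, and let $W' = \sum_j X_j'$. Put
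$\tau(x) = \max(-2,\min(x,2))$. For a finite measure $\Pi$ on the line, define
$$ D_\Pi(t) = \int (1 - \cos tx) \, d\Pi(x), \qquad
V_\Pi(t) = \frac12 \int \tau(tx)^2 \, d\Pi(x). $$
Then $D_\Pi \leq V_\Pi$, and $V_\Pi$ is continuous and non-decreasing in $|t|$.
We omit the subscript when $\Pi$ is the sum of the laws of the $X_j' - X_j''$.
In that case $V$ rises from $0$ towards $2n$, and
\begin{equation} \label{eq:cf}
D(t) = \sum_j \left( 1 - |\ep e^{itX_j}|^2 \right), \qquad
|\ep e^{itW'}| \leq e^{-D(t)/2}.
\end{equation}

Gopalan, Kane and Meka \cite[Lemma 4.1]{gkm} show that limited independence
nearly determines the mean of a product of variables in the unit disc, if their
total variance is small compared with $k$. We need the exact constant in this
condition, and obtain it by approximating a square root of the product.

\begin{lemma} \label{lem:char}
If $D(t/2) \leq (1-\eps) m$, then $\ep e^{itW} - \ep e^{itW'} = O(1/k)$.
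\end{lemma}
\begin{proof}
Put $\alpha_j = \ep e^{itX_j/2}$ and $Y_j = e^{itX_j/2} - \alpha_j$, so that
$\sum_j \ep |Y_j|^2 = D(t/2)$. Write
$$ \Psi(z) = \prod_j (\alpha_j + z Y_j) = \sum_l \Psi_l z^l, \qquad
P = \sum_{l \leq m} \Psi_l . $$
Since $P$ is a sum of functions of at most $m$ coordinates, $\ep P^2$ and
$\ep |P|^2$ are the same for $X$ as for $X'$. For $X'$ the $\Psi_l$ are
orthogonal, and $|\Psi(1)| = 1$, so $\ep |P|^2 \leq 1$.

Let ${\mathcal E}$ be the event that
$$ \sum_j |Y_j|^2 \leq D(t/2) + \frac{\eps^2 m}{16} \quad \mbox{and} \quad
\Big| \sum_j \overline{\alpha_j} Y_j \Big| \leq \frac{\eps^2 m}{16}. $$
Both sums have bounded $4$-wise independent terms with total variance $O(m)$.
Their central fourth moments are therefore $O(m^2)$, and
$\pr({\mathcal E}^c) = O(k^{-2})$. Take $r = (1-\eps)^{-1/2}$, so that
$r^2 + 2r \leq 4$. On ${\mathcal E}$, applying $x \leq e^{x-1}$ to each factor
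gives, for $|z| = r$,
$$ |\Psi(z)|^2 \leq \exp \left( (r^2-1) D(t/2) + (r^2+2r) \frac{\eps^2 m}{16}
\right) \leq \exp \left( \eps m + \frac{\eps^2 m}{4} \right). $$
As $r^{-2m} \leq \exp(-\eps m - \eps^2 m/2)$, Cauchy's estimates show that
$|\Psi(1) - P| \leq e^{-\eps^2 m/8}/(r-1)$ on ${\mathcal E}$. Hence
$\Delta = \| \Psi(1) - P \|_2$ satisfies
\begin{eqnarray*}
\Delta^2 & = & \ep |P|^2 - 1 + 2 \, {\rm Re} \, \ep \,
\overline{\Psi(1)} (\Psi(1) - P) \\
& \leq & 2 \, \ep |\Psi(1) - P| \;\; \leq \;\; O(k^{-2}) +
2 \Delta \, \pr({\mathcal E}^c)^{1/2},
\end{eqnarray*}
so $\Delta = O(1/k)$. Since $e^{itW} = \Psi(1)^2$, we have
$|\ep e^{itW} - \ep P^2| \leq 2 \Delta$. The same argument applies to $X'$.
\end{proof}

Without moment assumptions, very low frequencies need separate treatment. For
them we use Selberg's upper bound sieve.

\begin{lemma} \label{lem:sieve}
Let $R_j$ be Borel sets with $\sum_j \pr(X_j \in R_j) \leq k/4$, and let
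$\zeta(x) = \{ (j,x_j) : x_j \in R_j \}$. Then the laws of $\zeta(X)$ and
$\zeta(X')$ are at total variation distance $O(1/k)$.
\end{lemma}
\begin{proof}
By Chebyshev's inequality, each of $\zeta(X)$ and $\zeta(X')$ has more than
$k/3$ elements with probability at most $36/k$. Put
$\chi_j = \ind(X_j \in R_j)$ and $p_j = \ep \chi_j$. We claim that if
$|S| \leq k/3$, then
\begin{equation} \label{eq:sieve}
(1 - 36/k) \, \pr( \chi_j = 0 \mbox{ for all } j \notin S \mid X_S )
\leq \prod_{j \notin S} (1-p_j).
\end{equation}
We may assume that $p_j < 1$ for $j \notin S$. Summing over the sets
$B \subseteq S^c$ with $|B| \leq k/3$, define
$$ Q = \sum_B \prod_{j \in B} \frac{p_j - \chi_j}{1-p_j}, \qquad
Q_0 = \sum_B \prod_{j \in B} \frac{p_j}{1-p_j}. $$
Condition \ref{cond:kwise} gives $\ep (Q^2 | X_S) = Q_0$. On the event in
(\ref{eq:sieve}) we have $Q = Q_0$, so its conditional probability is at most
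$1/Q_0$. But $Q_0 \prod_{j \notin S} (1-p_j)$ is the probability that
$X_j' \in R_j$ for at most $k/3$ indices $j \notin S$, which is at least
$1 - 36/k$. This proves (\ref{eq:sieve}).

Thus, on configurations with at most $k/3$ elements, the law of $\zeta(X')$
dominates $1 - 36/k$ times the law of $\zeta(X)$. The distance is therefore at
most $72/k$.
\end{proof}

Next we choose the scale at which to observe $W$. The following estimate is
Esseen's argument for the concentration function \cite{esseen}.

\begin{lemma} \label{lem:esseen}
If $J$ is an interval of length $T$ and $V_\Pi(T) > 0$, then
$$ \int_J e^{-D_\Pi(t)} dt \leq \frac{CT}{\sqrt{V_\Pi(T)}}. $$
\end{lemma}
\begin{proof}
Rescale so that $T=1$, and put $v = V_\Pi(1)$. By Jensen's inequality for the
probability measure $\tau^2 d\Pi/(2v)$, it is enough to bound
$$ \int_J \exp \left( - 2v (1 - \cos tx)/\tau(x)^2 \right) dt $$
for each $x \neq 0$. The variable $u = tx$ meets at most $2+|x|$ periods of the
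cosine, and $1 - \cos u \geq 2u^2/\pi^2$ on $[-\pi,\pi]$. So the integral is at
most $C (2+|x|) |\tau(x)| / (|x| \sqrt{v})$, and
$(2+|x|) |\tau(x)| \leq 4|x|$.
\end{proof}

\begin{lemma} \label{lem:scale}
There is $T>0$, depending only on $\eps$, $k$ and the marginals, such that
$(1-2\eps) m \leq V(T) \leq (1-\eps) m$ and
$$ \int_{-2}^2 e^{-D(Tt)/4} dt = O(k^{-1/2}), \qquad
\int_{-2}^2 |t| e^{-D(Tt)/2} dt = O(k^{-3/4}). $$
\end{lemma}
\begin{proof}
Choose $0 < T_1 < T_2$ with $V(T_1) = (1-2\eps)m$ and $V(T_2) = (1-\eps)m$. By
Lemma \ref{lem:esseen} for $\Pi/4$, the first estimate holds at both. We show
that the second holds at one of them. Let $\Pi_0$ be the restriction of $\Pi$
to $[-2/T_1,2/T_1]$.

Suppose that $V_{\Pi_0}(T_1) \geq \sqrt{k}$. Since $1 - \cos u \geq u^2/10$ for
$|u| \leq 4$, we have $D(T_1 t) \geq t^2 \sqrt{k}/5$ for $|t| \leq 2$. Hence
$|t| e^{-D(T_1 t)/4} = O(k^{-1/4})$, and $T = T_1$ will do.

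Otherwise put $\Pi_1 = \Pi_0/\sqrt{k}$ and $D_1 = D_{\Pi_1} \leq D$. Then
$D_1(s) \leq 1$ for $|s| \leq T_1$. Only $\Pi_0$ contributes to
$V(T_2) - V(T_1)$, so $V_{\Pi_1}(T_2) \geq \eps m/\sqrt{k}$. If $t,t'$ lie in
an interval $J$ of length $T_1$, then
$$ D_1(t') \leq 2 D_1(t) + 2 D_1(t'-t) \leq 2 D(t) + 2, $$
and so $e^{-D(t)/2} \leq e^{-D(t)/4} e^{1/4 - D_1(t')/8}$. Average over $t'$,
integrate over $t$ and use Lemma \ref{lem:esseen} to obtain
$$ \int_J e^{-D/2} \leq O(k^{-1/2}) \int_J e^{-D_1/8}. $$
Now cover $[-2T_2,2T_2]$ by disjoint intervals of this kind inside
$[-2T_2,3T_2]$, and apply Lemma \ref{lem:esseen} to $\Pi_1/8$ at scale $T_2$.
This gives $\int_{-2T_2}^{2T_2} e^{-D/2} = O(T_2 k^{-3/4})$, so $T = T_2$ will
do.
\end{proof}

Multiplying every $X_j$ by $T$ does not change ratios of entropy powers, so we
assume that $T=1$. We use the Fej\'er probability density
$$ \kappa(x) = \frac{\sin^2 x}{\pi x^2} =
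\frac{1}{2\pi} \int_{-2}^2 (1 - |t|/2) e^{itx} dt, $$
and Beurling's approximation to a step. By Vaaler
\cite[Lemma 5 and Theorem 6]{vaaler}, after rescaling, there is a real function
$\Theta$ such that for all real $x$
\begin{equation} \label{eq:vaaler}
|\Theta(x) - \ind(x \geq 0)| \leq \frac{\pi}{2} \kappa(x), \qquad
\Theta'(x) = \frac{1}{2\pi} \int_{-2}^2 \theta(t) e^{itx} dt,
\end{equation}
where $\theta$ is Lipschitz on the line, vanishes outside $[-2,2]$, and has
$\theta(0) = 1$. Define
$$ G(w) = \ep \, \Theta(w - W'), \qquad q(w) = \ep \, \kappa(w - W'). $$
These functions depend only on the marginals. By (\ref{eq:cf}) and Lemma
\ref{lem:scale},
\begin{equation} \label{eq:flat}
\|q\|_\infty + \|G'\|_\infty = O(k^{-1/2}), \qquad
\|q'\|_\infty = O(k^{-3/4}).
\end{equation}
The same bounds hold if one summand is deleted from $W'$, since this lowers $D$
by at most $1$.

\begin{lemma} \label{lem:smooth}
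Uniformly in $w$, the function $F(w) = \pr(W \leq w)$ satisfies
$$ |F(w) - G(w)| \leq \frac{\pi}{2} q(w) + O(k^{-1} \log k). $$
\end{lemma}
\begin{proof}
Lemma \ref{lem:char} applies for $|t| \leq 2$, since then $D(t/2) \leq V(1)$.
Hence $\ep \, \kappa(w-W) = q(w) + O(1/k)$. By (\ref{eq:vaaler}) it remains to
compare $\ep \, \Theta(w-W)$ with $G(w)$. With $L = k^{3/2}$,
$$ \Theta(x) - \Theta(x/L) = \frac{1}{2\pi} \int_{-2}^2
\frac{\theta(t) - \theta(Lt)}{it} (e^{itx} - 1) \, dt. $$
The quotient is $O(\min(L,1/|t|))$. So by Lemma \ref{lem:char}, the means of
this function at $x = w-W$ and $x = w-W'$ differ by $O(k^{-1} \log k)$.

To deal with $\Theta(x/L)$, choose numbers $b_j$ with
$\ep \tau(X_j - b_j)^2 \leq \ep \tau(X_j' - X_j'')^2$, as we may by averaging
over $X_j''$. Let $R_j = \{ x : |x - b_j| > 2 \}$. Then
$\sum_j \pr(X_j \in R_j) \leq V(1)/2 \leq k/4$. The variable
$W_0 = \sum_j (X_j - b_j) \ind(X_j \notin R_j)$ has variance at most
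$2V(1) \leq k$, and $W - W_0$ is a function of $\zeta(X)$. Since $\Theta'$ is
bounded, replacing $W_0$ by its mean changes $\ep \, \Theta((w-W)/L)$ by
$O(\sqrt{k}/L) = O(1/k)$. The same holds for $X'$. What remains is the mean of
a fixed bounded function of $\zeta(X)$ or $\zeta(X')$, and Lemma
\ref{lem:sieve} applies.
\end{proof}

The function $\iso$ enters through an exchangeable pair argument in the manner
of Stein.

\begin{lemma} \label{lem:iso}
Uniformly in $w$, we have $q(w) \leq \iso(F(w))/\sqrt{V(1)} + O(k^{-3/4})$.
\end{lemma}
\begin{proof}
Put $v = V(1)$, $\tau_j = \tau(X_j' - X_j'')$ and
$A(x) = \int_{-\infty}^x \kappa$. The function
$a_j(x) = \ep A(W' - X_j' + x - w)$ is increasing, and
$\|a_j''\|_\infty = O(k^{-3/4})$ by the remark after (\ref{eq:flat}). Exchanging
$X_j'$ and $X_j''$, and noting that $X_j' - \tau_j$ lies between them, we find
\begin{eqnarray*}
\ep \, \tau_j A(W'-w)
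& = & \tfrac12 \ep \, \tau_j \left( a_j(X_j') - a_j(X_j'') \right) \\
& \geq & \tfrac12 \ep \, \tau_j \left( a_j(X_j') - a_j(X_j' - \tau_j) \right) \\
& \geq & \tfrac12 \ep \, \tau_j^2 \kappa(W'-w) - O(k^{-3/4}) \, \ep \tau_j^2 .
\end{eqnarray*}
The variable $\frac12 \sum_j \tau_j^2$ has mean $v$ and variance at most $2v$,
while $\ep \, \kappa(W'-w)^2 \leq q(w) = O(k^{-1/2})$. Write
$\xi_j = \ep(\tau_j | X_j')$ and $\Xi = \sum_j \xi_j$. Summing over $j$ and
using Cauchy--Schwarz,
\begin{equation} \label{eq:stein}
v \, q(w) \leq \ep \, \Xi A(W'-w) + O(k^{1/4}).
\end{equation}

The $\xi_j$ are independent, centred and bounded by $2$. The projections of
$\tau_j$ onto functions of $X_j'$ and of $X_j''$ are orthogonal and have equal
norms, so $s^2 = \var \Xi \leq v$. The mean central limit theorem
\cite{goldstein} states that, for $Z$ standard normal, $f$ $1$-Lipschitz and
$s>0$,
$$ |\ep f(\Xi) - \ep f(sZ)| \leq s^{-2} \sum_j \ep |\xi_j|^3. $$
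So the left side is at most $2$, as it also is when $s=0$. Let
$u = \ep A(W'-w)$ and $z = \Phi^{-1}(1-u)$. Since $0 < A < 1$ and
$\ep (Z-z)_+ = \phi(z) - zu$,
\begin{equation} \label{eq:level}
\ep \, \Xi A(W'-w) \leq \ep (\Xi - sz)_+ + szu \leq \sqrt{v} \, \iso(1-u) + 2.
\end{equation}

Finally,
$$ A(x) - \Theta(x) = \frac{1}{2\pi} \int_{-2}^2
\frac{1 - |t|/2 - \theta(t)}{it} e^{itx} dt, $$
because both sides have the same derivative and vanish at infinity. The
quotient is bounded, so Lemmas \ref{lem:scale} and \ref{lem:smooth} give
$$ 1 - u = \ep A(w-W') = G(w) + O(k^{-1/2}) = F(w) + O(k^{-1/2}). $$
As $\int_0^1 (\iso')^2 = 1$, we have $|\iso(x) - \iso(y)| \leq |x-y|^{1/2}$.
Thus $\iso(1-u) = \iso(F(w)) + O(k^{-1/4})$, and (\ref{eq:stein}) and
(\ref{eq:level}) give the result.
\end{proof}

\begin{proposition} \label{prop:local}
Put $\lambda = \pi \sqrt{2/(1-3\eps)}$. There is $K = K(\eps) \geq 1$ such that
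the following holds for $k \geq K$. Let $F, \widetilde{F}$ be the distribution
functions of the sums of two $k$-wise independent vectors with the same
atomless marginals, scaled so that $T=1$. Then for all $w$ and all
$\delta \geq 0$,
$$ F(w+\delta) - \widetilde{F}(w-\delta) \leq
\frac{\lambda \iso(F(w)) + K \delta + K k^{-1/4}}{\sqrt{k}}. $$
\end{proposition}
\begin{proof}
Lemma \ref{lem:smooth} applies to both vectors, with the same $G$ and $q$. By
(\ref{eq:flat}), the left side is at most
$\pi q(w) + O(\delta k^{-1/2}) + O(k^{-3/4})$. Now use Lemma \ref{lem:iso},
noting that $V(1) \geq (1-3\eps) k/2$ for large $k$.
\end{proof}

Taking $\eps = 1/4$ and $\delta = 0$, we obtain the cruder estimate
\begin{equation} \label{eq:kolm}
\| F - \widetilde{F} \|_\infty \leq C/\sqrt{k}.
\end{equation}
This does not depend on the scaling, and it holds for every $k \geq 1$ once $C$
is large enough. We can now return to entropy.

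\begin{theorem}[Conditional Entropy Power Inequality] \label{thm:main}
Let $X_1, \ldots, X_n$ satisfy Condition \ref{cond:kwise} and have a joint
density, with $H(W)$ and all the $H(X_j|X_{-j})$ finite.

(i) There is an absolute constant $c>0$ such that, whenever $|S| \leq k$,
$$ N(W) \geq c \sum_{j \in S} N(X_j | X_{-j}). $$

(ii) As $k \to \infty$ and $k/n \to 0$, uniformly in the law of $X$,
$$ N(W) \geq \left( \frac{e}{\pi} - o(1) \right) \frac{k}{n}
\sum_{j=1}^n N(X_j | X_{-j}). $$
\end{theorem}
\begin{proof}
Write $r_j = N(X_j|X_{-j})/N(W)$. Let $p_W$ be the density of $W$, and let
$U = F(W)$, which is uniform on $[0,1]$. If $g(\cdot|x_{-j})$ is non-negative
with integral at most $1$, then so is $x_j \mapsto g(F(w)|x_{-j}) p_W(w)$,
where $w = \sum_l x_l$. Comparing this with the conditional density of $X_j$ by
Gibbs' inequality gives
\begin{equation} \label{eq:gibbs}
\tfrac12 \log r_j \leq - \ep \log g(U|X_{-j}).
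\end{equation}

(i) Since $r_j \leq 1$, we may assume that $k \geq 2$. Let $\mu_j$ be a median
of $X_j$, and put
$$ s_j = \sgn(X_j - \mu_j), \quad W_j = W - X_j + \mu_j, \quad
U_j = F(W_j), \quad \beta_j = \ep s_j U. $$
The $s_j$ are centred and orthonormal, so
$\sum_j \beta_j^2 \leq \var U = 1/12$. Since $F$ is non-decreasing,
$|U - U_j| = s_j (U - U_j)$. Given either value of $s_j$, the vector $X_{-j}$
is $(k-1)$-wise independent with unchanged marginals. So by (\ref{eq:kolm}),
$$ |\ep s_j U_j| \leq \frac12 \int_0^1 \left| \pr(U_j > u | s_j = 1) -
\pr(U_j > u | s_j = -1) \right| du \leq \frac{C}{\sqrt{k}}. $$
Hence
\begin{equation} \label{eq:predict}
\ep |U - U_j| \leq \ell_j, \qquad \mbox{where } \ell_j = |\beta_j| + C/\sqrt{k}.
\end{equation}
Taking $g(u) = (2\ell_j)^{-1} \exp(-|u - U_j|/\ell_j)$ in (\ref{eq:gibbs})
gives $r_j \leq 4e^2 \ell_j^2$. Therefore, for a set $S$ of any size,
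\begin{equation} \label{eq:anyS}
\sum_{j \in S} r_j \leq C (1 + |S|/k),
\end{equation}
which proves (i).

(ii) Fix $\eps \in (0,1/4]$ and $\delta \in (0,1/2)$. Let
$k \geq \max(K,\delta^{-4})$, and scale so that $T=1$. Let ${\mathcal E}_j$ be
the event $|X_j - \mu_j| \leq \delta$. Call $j$ good if
$\pr({\mathcal E}_j^c) \leq \delta$ and $|\beta_j| \leq k^{-1/2}$. Since
$\mu_j$ is a median,
$$ \sum_j \pr({\mathcal E}_j^c) \leq 2 \sum_j \pr(|X_j' - X_j''| > \delta)
\leq \frac{4V(1)}{\delta^2} \leq \frac{2k}{\delta^2}. $$
So at most $2k/\delta^3 + k/12$ indices are not good. By (\ref{eq:anyS}), they
contribute at most $C \delta^{-3}$ to $\sum_j r_j$.

Let $j$ be good. Put $J = [F(W_j - \delta), F(W_j + \delta)]$, which is
determined by $X_{-j}$, and $\psi(u) = \lambda \iso(u) + 3K\delta$. On
${\mathcal E}_j$ we have $U \in J$, and Proposition \ref{prop:local} gives
$$ |J| \leq F(W + 2\delta) - F(W - 2\delta) \leq \psi(U)/\sqrt{k}. $$
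Also $|J|>0$ almost surely on ${\mathcal E}_j$, since $U$ avoids the countably
many values that $F$ takes on intervals of constancy. We apply
(\ref{eq:gibbs}) with
$$ g(u|X_{-j}) = (1-\delta) \frac{\ind(u \in J)}{|J|} +
\frac{\delta \sqrt{k}}{2 (1 + \sqrt{k} |u - U_j|)^2}, $$
omitting the first term if $|J| = 0$. Since $\log(1+x) \leq \sqrt{x}$,
$$ \log \frac{\sqrt{k}}{g(U|X_{-j})} \leq \left\{
\begin{array}{ll}
\log \psi(U) - \log (1-\delta) & \mbox{on ${\mathcal E}_j$,} \\[3pt]
\log (2/\delta) + 2 \big( \sqrt{k} |U - U_j| \big)^{1/2} &
\mbox{on ${\mathcal E}_j^c$.}
\end{array} \right. $$
By (\ref{eq:predict}) and Cauchy--Schwarz, the second line contributes at most
$C \sqrt{\delta}$ to the mean. As $\psi \geq \delta$, extending the integral of
$\log \psi(U)$ from ${\mathcal E}_j$ to the whole space costs at most
$\delta \log(1/\delta)$. Thus
$\frac12 \log (k r_j) \leq \int_0^1 \log \psi + C \sqrt{\delta}$, and so
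$$ \frac{k}{n} \sum_{j=1}^n r_j \leq
\exp \left( 2 \int_0^1 \log \psi + C \sqrt{\delta} \right) +
\frac{Ck}{\delta^3 n}. $$
The last term vanishes as $k/n \to 0$. As $\delta \to 0$, monotone convergence
and (\ref{eq:logiso}) show that the first term tends to
$\lambda^2/(2 \pi e) = \pi/(e(1-3\eps))$. Finally let $\eps \to 0$.
\end{proof}

To see that the theorem is sharp, we make $W$ cluster on a lattice. Boppana,
H{\aa}stad, Lee and Viola \cite{bhlv} construct $k$-wise independent bits whose
sum lies in a given class modulo $d$, for $d$ up to a constant times
$\sqrt{n/k}$. We need the best constant, but can allow a small exceptional set.
The proof uses a growth estimate for weighted polynomials of the kind developed
by Mhaskar and Saff \cite{ms}. It uses Carath\'eodory's theorem as in
\cite{dilv}.

\begin{lemma} \label{lem:lattice}
For $\eps \in (0,1/4]$ there are $a_0 \in (0,1]$, $\gamma > 0$ and $k_0 \geq 2$
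with the following property. Suppose that $k \geq k_0$ and
$a = \sqrt{2k/n} \leq a_0$, and let $d = \lfloor \pi/((1+\eps)a) \rfloor$. Then
for every integer $b$ there are $n$ fair bits which are $k$-wise independent,
whose sum is congruent to $b$ modulo $d$ with probability at least
$1 - e^{-\gamma k}$, and whose sum takes at most $k+1$ values outside that
class.
\end{lemma}
\begin{proof}
Let $B$ be binomial$(n,1/2)$, and write $2B - n = \sum_j \sigma_j$ with
independent signs $\sigma_j$. Let $f$ be a polynomial of degree at most $k$,
non-negative on $\{0, \ldots, n\}$, with $\ep f(B) = 1$. Then
$$ \ep f(B) e^{i \omega (2B-n)} = (\cos \omega)^n R(\tan \omega), \qquad
R(u) = \ep f(B) \prod_j (1 + iu\sigma_j). $$
The polynomial $R$ has degree at most $k$, and $|R(u)| \leq e^{nu^2/2}$ for
real $u$. Hence the function
$$ z^{-k} R \left( a (z + z^{-1})/2 \right) \exp \left( -k (1 + z^{-2})/2 \right) $$
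has modulus at most $1$ on the unit circle. It is analytic outside the circle,
including at infinity, so the same bound holds there. Take $z = \pm e^y$. If
$|\tan \omega| = ax$, where $x = \cosh y$ and $y \geq 0$, we obtain
$$ |\ep f(B) e^{2 i \omega B}| \leq e^{-k \Lambda_a(x)}, \qquad
\Lambda_a(x) = \frac{\log (1 + a^2 x^2)}{a^2} - y - \frac{1 + e^{-2y}}{2}. $$
For $a \leq 1$ we have
$\Lambda_a(x) \geq \log(1+x^2) - \log (2x) - 1 \geq \log (x/(2e))$. As
$a \to 0$, $\Lambda_a(x)$ converges locally uniformly to
$\frac12 \sinh 2y - y$, which is positive for $x>1$. So there are
$a_0, \gamma_1 > 0$ such that $\Lambda_a(x) \geq \gamma_1 \log x$ whenever
$a \leq a_0$ and $x \geq 1+\eps$.

Now expand $d \, \ind(B \equiv b) = \sum_{-d/2 < l \leq d/2} e^{2\pi i l (B-b)/d}$.
A term with $l = d/2$ is orthogonal to $f(B)$, since $k<n$. For the other terms
with $l \neq 0$, the frequency $\omega = \pi l/d$ has
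$x \geq \pi |l|/(ad) \geq (1+\eps)|l|$. Therefore
\begin{equation} \label{eq:resid}
\left| d \, \ep f(B) \ind(B \equiv b) - 1 \right| \leq \eta, \qquad
\eta = 2 \sum_{l \geq 1} \left( (1+\eps) l \right)^{-\gamma_1 k},
\end{equation}
and $2\eta \leq e^{-\gamma k}$ for suitable $\gamma$ and all large $k$.

Consider the linear functional
$$ f \mapsto \ep f(B) - \frac{d}{1+\eta} \, \ep f(B) \ind(B \equiv b) $$
on real polynomials of degree at most $k$. By (\ref{eq:resid}), it is
non-negative whenever $f \geq 0$ on $\{0, \ldots, n\}$. By Farkas' lemma and
Carath\'eodory's theorem for cones, it is integration against a non-negative
measure on at most $k+1$ points of $\{0, \ldots, n\}$. Taking $f=1$ in
(\ref{eq:resid}) shows that this measure has mass at most $2\eta$. Add to it
$d/(1+\eta)$ times the restriction of the binomial law to the class of $b$. The
result is a probability law with the same first $k$ moments as $B$.

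Draw the sum of the bits from this law, and place the ones uniformly at random.
Given the sum, the probability of any pattern on $k$ positions is a polynomial
of degree at most $k$ in the sum. So the bits are fair and $k$-wise
independent.
\end{proof}

\begin{theorem} \label{thm:sharp}
There are absolute constants $c,C>0$ such that $ck \leq \Gamma(n,k) \leq Ck$
for all $1 \leq k \leq n$. Moreover, $\Gamma(n,k)/k \to e/\pi$ as
$k \to \infty$ and $k/n \to 0$.
\end{theorem}
\begin{proof}
The lower bounds follow from Theorem \ref{thm:main}, averaging (i) over the
sets $S$ of size $k$. For the upper bounds, first let $\eps,k,n,a,d$ be as in
Lemma \ref{lem:lattice}, and let $0 < \delta < 1/n$.

Let $Y$ be uniform on the part of the box $[0,1]^{k+1} \times [0,1/n]^{n-k-1}$
where the fractional part of $\sum_j y_j$ is at most $\delta$. Any $k$
coordinates omit one of the first $k+1$. Integrating over that one shows that
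they are independent and uniform on their ranges. The integer
$M = \lfloor \sum_j Y_j \rfloor$ takes at most $k+2$ values, and
$\var M \leq 2 \var (\sum_j Y_j) + 1/2 \leq k$. Given $Y$, draw bits $B_j$ from
the law in Lemma \ref{lem:lattice} with $b = -M$, and put $X_j = B_j + Y_j$.
Then $X$ satisfies Condition \ref{cond:kwise}. It has a bounded density with
bounded support, so its entropies are finite.

The bits are conditionally independent of $Y$ given $M$. Conditioning on them
and on $M$ gives $H(X_j|X_{-j}) \geq H(Y_j|Y_{-j},M)$. Given $Y_{-j}$ and $M$,
the variable $Y_j$ is uniform on the intersection of its range with an interval
of length $\delta$. This intersection has length at least $\min(\delta,h_j)$,
where $h_j$ is the distance from $Y_j$ to the ends of its range. Since $h_j$
has density at most $2n$,
$$ H(X_j|X_{-j}) \geq \ep \log \min(\delta,h_j) \geq \log \delta - 2n\delta. $$

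On the other hand $W \in [Z,Z+\delta]$, where $Z = M + \sum_j B_j$. So
$H(W) \leq H(Z) + \log \delta$, where $H(Z)$ is a discrete entropy. We have
$\var Z = n/4 + \var M \leq n/4 + k$. Also $Z$ is a multiple of $d$, except on
an event of probability at most $e^{-\gamma k}$ on which it takes at most
$(k+2)^2$ values. An integer variable of variance $\sigma^2$ has entropy at most
$\frac12 \log (2 \pi e (\sigma^2 + 1/12))$, as is seen by adding uniform noise.
Applying this to $Z/d$ off the exceptional event gives
$$ e^{2H(Z)} \leq (1 + o(1)) \, 2 \pi e
\left( \frac{n/4 + k}{d^2} + \frac{1}{12} \right), $$
where $o(1) \to 0$ as $k \to \infty$, uniformly in $n$ and $\delta$. Let
$\delta \to 0$, and use $n = 2k/a^2$ and $ad \geq \pi/(1+\eps) - a$. We obtain
\begin{equation} \label{eq:upper}
\frac{\Gamma(n,k)}{k} \leq (1 + o(1))
\frac{\pi e (1 + 2a^2)}{(\pi/(1+\eps) - a)^2}.
\end{equation}
Letting $k \to \infty$ and $a \to 0$, and then $\eps \to 0$, proves the limit.

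For the uniform bound, fix $\eps = 1/4$. If $k \geq k_0$, use (\ref{eq:upper})
when $a \leq a_0$, and $\Gamma(n,k) \leq n \leq 2k/a_0^2$ otherwise. If
$k < k_0$, use $\Gamma(n,k) \leq \Gamma(n,\min(n,k_0))$.
\end{proof}

Johnson's use of conditional entropies is essential here. Take $n = k+1$ and the
vector $Y$ from the last proof. Its coordinates are $(n-1)$-wise independent
with $N(Y_j) = 1$, yet $N(\sum_j Y_j) \leq n^2 \delta^2$ is arbitrarily small.
So for $k<n$, Condition \ref{cond:kwise} does not give even a fixed fraction of
the bound in Theorem \ref{thm:epi}.

Theorem \ref{thm:sharp} also limits possible extensions of Condition
\ref{cond:johnson}. Any hypothesis on the $k$-dimensional marginals that holds
for all product densities also holds for our examples. If $k = o(n)$, it
therefore cannot imply (\ref{eq:full}), even up to a constant factor. If $k$ is
at least a fixed fraction of $n$, Condition \ref{cond:kwise} does imply
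(\ref{eq:full}) up to a constant factor. In that range we have found only the
order of $\Gamma(n,k)$, and we do not know how $\Gamma(n,k)/k$ passes from
$e/\pi$ to its value $1$ at $k=n$.

\end{document}
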